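# A Short Proof of Convergence under Confirmation Bias in Cyber-Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mao, Bolouki and Akyol model individuals who average their innate opinions, their neighbors' opinions, and the opinions of news agencies whose weights depend on the current disagreement. For innate and agency opinions in $[0,1]$ and Lipschitz weight functions, they prove convergence to a unique equilibrium if $\|W\|+2\gamma<1$. Here $\|W\|$ is the largest column sum of the social weights, and $\gamma$ is the largest product of an individual's Lipschitz constant and the number of agencies she follows. We give a self-contained proof that takes one substitution and one estimate. It covers all real initial opinions and needs only $\|W\|+\gamma<1$. The substitution is known from earlier work. The same estimate gives a spectral condition for convergence. When $W$ has row sums below one and the Lipschitz constants are positive, we show that the worst-case form of this condition is exact.

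## 1 INTRODUCTION

People give more weight to news that agrees with what they already believe. Mao, Bolouki and Akyol [1] describe this confirmation bias through a network with two layers. Individuals influence one another through a fixed nonnegative matrix $W$. News agencies influence individuals through weights that decrease with the distance between their opinions. Any remaining weight goes to the individual's innate opinion, and is called her resistance parameter. The main result of that paper, [1, Theorem 1], gives a condition under which the opinions converge to a unique equilibrium. Our aim is to prove it as simply as possible.

The model builds on those of DeGroot [2], Friedkin and Johnsen [3], and Hegselmann and Krause [4]. Table 1 collects the convergence conditions closest to ours. The proof in [1] writes the update using two state-dependent matrices, splits the difference of two updates into three terms, bounds each in turn, and applies the Banach fixed-point theorem. Mao, Akyol and Hovakimyan [5] treat two extreme agencies with linear weight functions and find the limit explicitly. Abedinzadeh and Akyol [6] extend the model to several topics and prove contraction in the maximum norm on an invariant cube. Their theorem does not imply that of [1], as Example 1 shows.

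Table 1. Convergence Conditions, Specialized to the Model of Section 2.3

| Ref. | Condition | Weight functions |
|---|---|---|
| [1] | $\lVert W\rVert+2\gamma<1$ | Lipschitz |
| [5] | $\max\{\lVert W\rVert,\lVert W\rVert_\infty\}+2\gamma\le1$, among other hypotheses | linear, two extreme agencies |
| [6] | $\lVert W+L\rVert_\infty<1$ | Lipschitz, invariant cube |
| Theorem 1 | $\lVert W\rVert+\gamma<1$ | Lipschitz |
| Corollary 1 | $\rho(W+L)<1$ | Lipschitz |

We eliminate the resistance parameter before estimating anything, and then compare two trajectories. The ingredients have the following origins.

1) The elimination appears in [1, Eq. (29)], where it is applied to the equilibrium after convergence has been proved. The cancellation it produces is already used for convergence in [6, Assumption 5 and Theorem 1], which is the closest earlier work.
2) Summing the increments of a trajectory is the classical method of successive approximations [7].
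3) Comparison with a nonnegative matrix is the idea of Perov's theorem and of $P$-contractions [8, Section 13.1].

Our proof is thus still a contraction argument. Compared with [1], it replaces three estimates by one and cites no lemma. Compared with the approach of [6], the simplification is modest: it needs no invariant set, and its one estimate involves no choice of norm.

Throughout, innate and agency opinions lie in $[0,1]$ and the weight functions are Lipschitz. We obtain the following results.

- We prove [1, Theorem 1] in full, with $2\gamma$ replaced by $\gamma$. The same estimate yields a spectral condition implied by the conditions of both [1] and [6] in Table 1.
- For strictly sub-stochastic $W$ and positive Lipschitz constants, we determine exactly which networks converge to a unique equilibrium for all choices of opinions and weight functions. In particular, the coefficient of $\gamma$ cannot be lowered further.
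- For strictly sub-stochastic $W$ and decreasing linear weight functions that are positive on $[0,1]$, we show that nonnegative resistance parameters on $[0,1]$ already guarantee convergence.

Section 2 states the model, and Section 3 contains the proof. Section 4 derives the last two results, Section 5 gives examples, and Section 6 concludes.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Notation and Terminology

Individuals are indexed by $\mathcal V=\{1,\dots,n\}$ and news agencies by $\mathcal K=\{1,\dots,m\}$. We write $I$ for the identity matrix and $\mathbf 1_n$ for the all-ones vector. Inequalities between vectors or matrices are entrywise.

The norm $\|\cdot\|$ is the $l_1$ norm or the matrix norm it induces. For a nonnegative matrix $M$, therefore, $\|M\|$ is the largest column sum. The largest row sum is $\|M\|_\infty$, and $M$ is *strictly sub-stochastic* if $\|M\|_\infty<1$. The spectral radius is denoted by $\rho(M)$.

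### 2.2 Auxiliary Lemma

The following textbook facts serve only for the extensions. Theorem 1 does not use them.

***Lemma 1 ([9, Chapters 5 and 8]).*** The spectral radius is continuous. For a square matrix $M\ge0$:

a) $\rho(M)\le\min\{\|M\|,\|M\|_\infty\}$, and $\rho(M)\le\rho(M')$ whenever $M\le M'$;

b) if $\rho(M)<1$, then $M^t\to0$ geometrically and $(I-M)^{-1}=\sum_{t\ge0}M^t\ge0$;

c) there is a nonzero vector $v\ge0$ with $Mv=\rho(M)v$.

### 2.3 Problem Formulation

The dynamics introduced in [1] is

$$x_i(t+1)=\alpha_i(x_i(t))\,s_i+\sum_{j\in\mathcal V}w_{ij}x_j(t)+\sum_{k\in\mathcal K}b_{ik}\,g_{ik}(|x_i(t)-y_k|)\,y_k, \tag{1}$$

where

I) $x_i(t)$ is the opinion of individual $i$, $s_i\in[0,1]$ is her innate opinion, and $y_k\in[0,1]$ is the opinion of agency $k$;

II) $W=[w_{ij}]\ge0$ contains the fixed social weights;

III) $b_{ik}\in\{0,1\}$ indicates whether $i$ follows $k$, and $g_{ik}:[0,\infty)\to\mathbb R$ is the corresponding weight function;

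IV) the resistance parameter is

$$\alpha_i(u)=1-\sum_{j\in\mathcal V}w_{ij}-\sum_{k\in\mathcal K}b_{ik}\,g_{ik}(|u-y_k|). \tag{2}$$

A *trajectory* is a sequence in $\mathbb R^n$ satisfying (1). An *equilibrium point* is the value of a constant trajectory.

***Assumption 1.*** There are constants $\mu_i\ge0$ such that, for all $i$, $k$ and all $r,r'\ge0$,

$$|g_{ik}(r)-g_{ik}(r')|\le\mu_i|r-r'|. \tag{3}$$

We set

$$\Gamma_i=\sum_{k\in\mathcal K}b_{ik},\qquad \gamma=\max_{i\in\mathcal V}\mu_i\Gamma_i,\qquad \ell_i=\mu_i\sum_{k\in\mathcal K}b_{ik}|y_k-s_i|,$$

and $L=\operatorname{diag}\{\ell_1,\dots,\ell_n\}$. Since $|y_k-s_i|\le1$, we have $\ell_i\le\mu_i\Gamma_i\le\gamma$.

***Remark 1.*** In [1], the weight functions are also strictly decreasing with values in $(0,1)$, and each update is a convex combination. Section 3 needs none of these properties.

## 3 CONVERGENCE ANALYSIS

The following statement contains [1, Theorem 1], whose hypothesis is $\|W\|+2\gamma<1$.

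***Theorem 1.*** Under Assumption 1, suppose that

$$q:=\|W\|+\gamma<1. \tag{4}$$

Then (1) has exactly one equilibrium point $x^*\in\mathbb R^n$, and $\|x(t)-x^*\|\le q^t\|x(0)-x^*\|$ for every $x(0)\in\mathbb R^n$.

*Proof:* Substituting (2) into (1) gives

$$x_i(t+1)=s_i+\sum_{j}w_{ij}\,(x_j(t)-s_i)+\sum_{k}b_{ik}\,g_{ik}(|x_i(t)-y_k|)\,(y_k-s_i). \tag{5}$$

Let $x$ and $z$ be trajectories, and put $d_i(t)=|x_i(t)-z_i(t)|$. The distances from $y_k$ to $x_i(t)$ and to $z_i(t)$ differ by at most $d_i(t)$. Subtracting the two copies of (5) and using (3), we get

$$d_i(t+1)\le\sum_{j}w_{ij}\,d_j(t)+\ell_i\,d_i(t). \tag{6}$$

As $\ell_i\le\gamma$, summing over $i$ gives $\|d(t+1)\|\le q\|d(t)\|$, and so $\|d(t)\|\le q^t\|d(0)\|$.

First take $z(t)=x(t+1)$. The increments of $x$ are then absolutely summable, so $x(t)$ has a limit $x^*$, which is an equilibrium point by continuity of (5). Now take $z(t)\equiv x^*$ and let $x$ be any trajectory. Then $x(t)\to x^*$ at the stated rate, and in particular there is no other constant trajectory. □

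***Remark 2.*** Weight that an individual gives to an agency is taken from her innate opinion. A change in that weight is therefore multiplied by $y_k-s_i$. The proof in [1] bounds the gain and the loss separately, which costs a second estimate and produces the factor $2$.

***Remark 3.*** If every $g_{ik}$ and $\alpha_i$ is nonnegative on $[0,1]$, then (1) preserves $[0,1]^n$. For trajectories and equilibrium points in this cube, the proof needs (3) only for $r,r'\in[0,1]$.

Leaving (6) unsummed gives a more general condition.

***Corollary 1.*** Under Assumption 1, if $\rho(W+L)<1$, then (1) has exactly one equilibrium point, and every trajectory converges to it geometrically.

*Proof:* Since $W+L\ge0$, iterating (6) gives $d(t)\le(W+L)^td(0)$. This decays geometrically by Lemma 1b), so the last paragraph of the preceding proof applies. □

By Lemma 1a), the hypothesis of Corollary 1 follows from (4), and also from the condition $\|W+L\|_\infty<1$ of [6].

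## 4 EQUILIBRIUM POINT

This section examines when the equilibrium point is unique, first for general weight functions and then for linear ones.

### 4.1 Nonlinear Weight Functions

The estimate (6) loses nothing in the worst case over opinions and weight functions.

***Theorem 2.*** Fix a strictly sub-stochastic $W$, the indicators $b_{ik}$, and constants $\mu_i>0$. Let $D=\operatorname{diag}\{\mu_1\Gamma_1,\dots,\mu_n\Gamma_n\}$.

a) If $\rho(W+D)<1$, then (1) converges to a unique equilibrium point for all $s\in[0,1]^n$, all $y\in[0,1]^m$ and all weight functions satisfying (3).

b) If $\rho(W+D)\ge1$, then some such choice has a segment of equilibrium points in $[0,1]^n$. The weight functions can be taken strictly decreasing with values in $(0,1)$, and the resistance parameters positive.

*Proof:* Part a) follows from $L\le D$, Lemma 1a) and Corollary 1.

For part b), note that $\rho(W)<1$. By continuity, $\rho(W+\theta D)=1$ for some $\theta\in(0,1]$. Lemma 1c) gives a nonzero $v\ge0$ with $(W+\theta D)v=v$.

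Choose $c\in(0,\frac12)$ such that $2c\,\Gamma_i<1-\sum_jw_{ij}$ for all $i$, and put

$$\Gamma=[\Gamma_1,\dots,\Gamma_n]^\top,\qquad p=c\,(I-W)^{-1}\Gamma.$$

Since $(I-W)^{-1}\ge0$ and $0\le c\,\Gamma\le\frac12(I-W)\mathbf 1_n$, we have $0\le p\le\frac12\mathbf 1_n$. Define

$$\phi(u)=\begin{cases}u,&|u|\le c/2,\\ \operatorname{sgn}(u)\left(c-\dfrac{c^2}{4|u|}\right),&|u|>c/2.\end{cases}$$

This function is strictly increasing and $1$-Lipschitz, with values in $(-c,c)$. Take $s=0$, $y=\mathbf 1_m$ and

$$g_{ik}(r)=c+\phi\big(\theta\mu_i(1-p_i-r)\big).$$

These weight functions are strictly decreasing, satisfy (3), and take values in $(0,2c)$. The choice of $c$ then gives $\alpha_i>0$.

For all sufficiently small $\varepsilon\ge0$, the point $x=p+\varepsilon v$ lies in $[0,1]^n$ and satisfies $g_{ik}(1-x_i)=c+\varepsilon\theta\mu_iv_i$. Hence (1) sends it to

$$Wp+c\,\Gamma+\varepsilon(W+\theta D)v=p+\varepsilon v.$$

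Each of these points is therefore an equilibrium point. □

***Remark 4.*** Let two individuals follow one agency, with $w_{11}=w_{22}=0$, $w_{12}=w_{21}=w\in[0,1)$ and $\mu_1=\mu_2=1-w$. Then $\rho(W+D)=\|W\|+\gamma=1$, so uniqueness can fail. Thus (4) cannot be made non-strict, and the coefficient of $\gamma$ cannot be replaced by a smaller constant.

### 4.2 Linear Weight Functions

For linear weights, the requirement that updates be convex combinations already controls the row sums of $W+L$. A related observation, under the stronger requirement $\sum_jw_{ij}+\Gamma_i\beta_i\le1$, is contained in [6, Eqs. (6) and (7)].

***Corollary 2.*** Let $g_{ik}(r)=\beta_i-\mu_ir$ with $0\le\mu_i<\beta_i$. If $W$ is strictly sub-stochastic and every $\alpha_i$ is nonnegative on $[0,1]$, then every trajectory of (1) converges to a unique equilibrium point.

*Proof:* We evaluate the weights at the opinion $1-s_i$. Since

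$$|y_k-s_i|+|1-s_i-y_k|=\max\{|1-2s_i|,\,|1-2y_k|\}\le1,$$

we have $\mu_i|y_k-s_i|<g_{ik}(|1-s_i-y_k|)$. If $\Gamma_i\ge1$, summing over the agencies that $i$ follows gives

$$\sum_jw_{ij}+\ell_i<1-\alpha_i(1-s_i)\le1.$$

If $\Gamma_i=0$, the left-hand side is a row sum of $W$ and is again below one. Thus $\|W+L\|_\infty<1$, and Corollary 1 applies. □

## 5 NUMERICAL EXAMPLES

***Example 1.*** Let $n=5$ and $m=1$. Set $w_{1j}=0.22$ for $j=2,\dots,5$, with all other social weights zero. Only individual 1 follows the agency, with $s_1=0$, $y_1=1$ and $g_{11}(r)=0.1e^{-3r}$. The best Lipschitz constant is $\mu_1=0.3$, and $\alpha_1\ge0.02$. Here $\|W\|+2\gamma=0.82$, while $\|W+L\|_\infty=1.18$. This network is covered by [1, Theorem 1] and by Theorem 1, but not by [6, Theorem 1].

***Example 2.*** The ring network of [1, Section 5.1] has $\|W\|=0.5$ and $\gamma=0.4$. It does not satisfy $\|W\|+2\gamma<1$, although it is presented there as doing so. It does satisfy (4), with $q=0.9$. Theorem 1 and Remark 3 therefore justify the convergence seen in that simulation.

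## 6 CONCLUSION

Once the resistance parameter is eliminated, the convergence theorem of [1] follows from the single inequality (6). For Lipschitz weight functions and innate and agency opinions in $[0,1]$, this inequality gives geometric convergence to a unique equilibrium point whenever $\|W\|+\gamma<1$, and more generally whenever $\rho(W+L)<1$. Theorem 2 settles the worst case for strictly sub-stochastic $W$ and positive Lipschitz constants. We have not addressed an exact criterion for prescribed opinions and prescribed nonlinear weight functions.
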